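# VALUE-DIRECTED EXPLORATION WITHOUT THE GLOBAL INFORMATION GAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that learns a dynamics model should not pay for detail that has no bearing on its task. For RKHS dynamics with Gaussian noise, the best value-directed regret bound we know is $\widetilde O(\sqrt{N\Gamma_N\Gamma_N^\star}+\Gamma_N^2)$ over $N$ episodes. Here $\Gamma_N^\star$ is an information gain weighted by the gradient of the optimal value, but the global gain $\Gamma_N$ still enters both terms. We give an algorithm that is charged only when uncertainty about the optimal continuation value exceeds a fraction of the Bellman gap, plus a burn-in. For Hölder kernels on bounded features, including all Matérn kernels, the burn-in is polylogarithmic and the regret is $\widetilde O(\sqrt{N\Gamma_N^\star}+\Gamma_N^{\star\star}+1)$, where $\Gamma_N^{\star\star}=O(\Gamma_N)$ is weighted by the curvature of the optimal value. For arbitrary bounded kernels the rate is never worse than the earlier one. Lower bounds show that the gradient and curvature terms are both necessary.

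## 1 INTRODUCTION

Much of what is hard to predict in an environment does not matter for controlling it. Regret bounds for model-based reinforcement learning rarely reflect this. They scale with the information gain $\Gamma_N$, which measures the cost of learning the dynamics everywhere (Kakade et al., 2020; Curi et al., 2020; Sukhija et al., 2025).

Anonymous (2027), which we call the VDO paper, weights each posterior standard deviation by the gradient of the smoothed optimal value. In terms of the resulting gain $\Gamma_N^\star$ and a confidence multiplier $\beta$, its Theorem 5.1 gives

$$R_N=\widetilde O\big(\beta\sqrt{N\Gamma_N^\star}+\beta^2\Gamma_N\big).\tag{1}$$

The standard multiplier has $\beta^2=\widetilde O(\Gamma_N)$. Irrelevant complexity therefore enters both terms, and (1) is vacuous once $\Gamma_N\ge\sqrt N$, even if $\Gamma_N^\star=0$. That paper suggests batching as a way to reduce $\beta$ and leaves it open. A smaller $\beta$ alone would still leave the additive $\Gamma_N$.

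**Contributions.** First, we bound regret by the local oscillation of the optimal value in excess of a fraction of the Bellman gap (Theorem 5.1). The algorithm solves ordinary MDPs, whereas the VDO objective has a policy-dependent reward. Second, we deduce bounds for standard kernels in which $\Gamma_N$ does not appear (Corollaries 5.2 and 5.3). They can be polynomially below $\sqrt{N\Gamma_N}$, the worst-case rate of kernel bandits, and even below $\sqrt{N\Gamma_N^\star}$. Third, we prove a lower bound that matches our information-gain bound up to logarithms (Theorem 5.4).

## 2 RELATED WORKS

**Regret with kernel dynamics.** Kakade et al. (2020) obtain $\widetilde O(\Gamma_N\sqrt N)$. Flynn et al. (2026) obtain square-root dependence on an unweighted gain for Bayesian regret under a Gaussian process (GP) prior. Hu & Simchi-Levi (2026a) find minimax rates in a different model, where transition densities lie in a Sobolev space. None of these rates improves when the value is insensitive to part of the dynamics. The VDO paper is the closest work. We take from it the setting, the gain $\Gamma_N^\star$, and the idea of a bonus built from a smoothed task-only value.

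**Confidence widths and batching.** Under adaptive sampling, the multiplier $\sqrt{\Gamma_N}$ of Chowdhury & Gopalan (2017) cannot be improved in general (Lattimore, 2023; Hu & Simchi-Levi, 2026b). Kernel bandit algorithms avoid it by choosing inputs independently of their labels (Valko et al., 2013; Li & Scarlett, 2022). They reach $\widetilde O(\sqrt{N\Gamma_N})$, which is optimal in the worst case (Ma & Scarlett, 2026). We use the same independence principle.

**Value-dependent analysis and truncated models.** Comparing estimated with optimal values inside a bonus goes back to Azar et al. (2017) and Zanette & Brunskill (2019). Discounting bonuses by gaps is due to Simchowitz & Jamieson (2019). Wagenmaker et al. (2023) study task-weighted pure exploration for parametric systems. Stopping at poorly known inputs originates with Kearns & Singh (2002), and truncated models with multiplicative occupancy guarantees appear in Qiao et al. (2022), Zhang et al. (2022) and Hu et al. (2026). Our induction allows each policy an error proportional to its own suboptimality, as in Agarwal et al. (2014) and Simchi-Levi & Xu (2022). We combine these ideas with a width-halving rule that leaves no unweighted second-order remainder.

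## 3 PROBLEM SETTING

Let $\mathcal Z=\mathbb R^d\times\mathcal A$. An episode starts at $s_0\sim\rho_0$ and follows

$$s_{t+1}=f^\star(z_t)+\epsilon_t,\qquad z_t=(s_t,a_t),\qquad t=0,\dots,T-1.$$

Only $f^\star$ is unknown. Policies are time-dependent and Markov. For a bounded function $V$, write $\overline V(y)=\mathbb E\,V(y+\epsilon_0)$. The optimal values and Bellman gaps are given by $V_T^\star=0$ and

$$V_t^\star(s)=\sup_a\{r(s,a)+\overline V{}^\star_{t+1}(f^\star(s,a))\},\qquad \Delta_t(z)=V_t^\star(s)-r(z)-\overline V{}^\star_{t+1}(f^\star(z)).$$

Let $J^\star=\mathbb E\,V_0^\star(s_0)$. The return of a policy $\pi$ falls short of $J^\star$ by $G(\pi)=\mathbb E_{\pi,f^\star}\sum_t\Delta_t(z_t)$. The regret is $R_N=\sum_{n\le N}G(\pi_n)$.

### 3.1 ASSUMPTIONS

**Assumption 3.1 (Reward and noise).** *The reward takes values in $[0,R_{\max}]$, and the $\epsilon_t$ are independent $\mathcal N(0,\sigma^2I)$ with $\sigma>0$. We set $H=R_{\max}T$.*

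**Assumption 3.2 (Dynamics).** *For each coordinate $j$ there is a known nonzero kernel $k_j$ with $k_j(z,z)\le\sigma_{\max}$ and $\|f_j^\star\|_{k_j}\le B$.*

The VDO paper treats the case of equal kernels. We assume that all Bellman recursions are measurable and have measurable $\zeta$-greedy policies for every $\zeta>0$. This is automatic for finite $\mathcal A$. Proofs are written with exactly greedy comparison policies; if a maximum is not attained, let $\zeta\downarrow0$.

Some corollaries use the following condition.

**Definition 3.3 (Regular kernel).** *A kernel is regular if $k(z,z')=\tilde k(\varphi(z),\varphi(z'))$, where $\varphi:\mathcal Z\to\mathbb R^p$ is bounded and $\tilde k$ is Hölder continuous on the image of $\varphi$, with diagonal bounded away from zero.*

This covers the Matérn and squared-exponential models in Appendix A.4 of the VDO paper.

The notation $\widetilde O$ hides powers of $\log(2N/\delta)$ and constants depending on $T,d,\sigma,\sigma_{\max},B,R_{\max}$. In statements about regular kernels, the constants and powers may also depend on the regularity parameters.

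### 3.2 BACKGROUND

**Information gains.** All posteriors are zero-mean GP posteriors with noise variance $\sigma^2$. Let $\Gamma_N(k)$ be the supremum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over Gram matrices $\mathbf K$ of at most $NT$ inputs, and put $\Gamma_N=\max_j\Gamma_N(k_j)$.

A *history* is an array $\mathcal H=(z_{n,t})_{n\le N,\,t<T}$. Let $u_{n,t}\in\mathbb R^d_+$ be the vector of posterior standard deviations at $z_{n,t}$ given rows $1,\dots,n-1$. For weights $v_{t,j}:\mathcal Z\to\mathbb R_+$, define

$$\Gamma_N[v]=\sup_{\mathcal H}\frac12\sum_{n,t,j}\log\big(1+\sigma^{-2}v_{t,j}(z_{n,t})^2u_{n,t,j}^2\big).$$

We use the gradient and curvature weights

$$w_{t,j}(z)=|\partial_j\overline V{}^\star_{t+1}(f^\star(z))|,\qquad \kappa_{t,j}(z)=\sup_{\|y-f^\star(z)\|\le\sigma}\sum_l|\partial_j\partial_l\overline V{}^\star_{t+1}(y)|.$$

Then $\Gamma_N^\star=\Gamma_N[w]$ is the gain in (1), and we set $\Gamma_N^{\star\star}=\Gamma_N[\sqrt\kappa]$.

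**Fixed-design calibration.** Call $\beta\ge\max\{1,B\}$ *calibrated at level $\delta'$* if the following holds for every deterministic list of at most $NT$ inputs. With probability at least $1-\delta'$, the posterior satisfies $|\mu_j(z)-f_j^\star(z)|\le\beta\sigma_j(z)$ for all $z$ and $j$. Any such multiplier that is valid for all adaptive designs qualifies.

Put $\theta=1+NT\sigma_{\max}/\sigma^2$. Let $\mathcal N_j\le\infty$ be the size of a smallest $(NT\theta)^{-1/2}$-net within the set of normalized nonzero features $k_j(z,\cdot)/\sqrt{k_j(z,z)}$. Lemma A.2 shows that

$$\beta=1+B+3\sqrt{L_N}+\sqrt{2\log(d/\delta')},\qquad L_N=1+\max_j\min\{\Gamma_N(k_j),\log(2\mathcal N_j)\},\tag{2}$$

is calibrated at level $\delta'$. For regular kernels, $L_N=O(\log 2N)$.

## 4 BATCHED VALUE-DIRECTED EXPLORATION

Given $N$, set

$$K=1+\Big\lfloor\frac{Td}{2}\log_2\theta\Big\rfloor,\qquad \Lambda=128K,\qquad M=K(1+\lfloor\log_2N\rfloor),$$

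$$c=\frac1{64T\Lambda},\qquad \bar h=\frac{c\,\sigma}{4\sqrt{T\log(96N)}},\qquad \eta=\frac{TH}{24N}.$$

The algorithm runs in phases $\ell=0,\dots,\lfloor\log_2N\rfloor$ and halts after $N$ episodes. Each phase has $K$ batches, each batch of phase $\ell$ has $2^\ell$ rounds, and each round has $T$ episodes. Batches are numbered $m=1,\dots,M$.

**Stopped model.** Batch $m$ starts with a confidence box $C_m(z)\subset\mathbb R^d$ for every input, with center $\mu_m(z)$. The numbers $h_{m,j}(z)$ bound its half-widths. Initially $h_{1,j}(z)=\beta\sqrt{k_j(z,z)}$ and $C_1(z)=\prod_j[-h_{1,j}(z),h_{1,j}(z)]$.

Call $z$ *resolved* if $\|h_m(z)\|\le\bar h$, and *coarse* otherwise. In the *stopped model*, a resolved input leads to $\mu_m(z)+\epsilon$. A coarse input pays its reward and ends the episode. Let $\widehat J_m(\pi;g)$ be the return in this model for rewards $g=(g_t)$, and let $W_{m,t}$ be its optimal value for the task reward $r$. Stopping occurs only in planning.

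**Bonus.** Write $\operatorname{osc}_CF=\sup_CF-\inf_CF$, and define

$$q_{m,t}(z)=\begin{cases}\operatorname{osc}_{C_m(z)}\overline W_{m,t+1},&z\text{ resolved},\\ (T-t)H,&z\text{ coarse}.\end{cases}\tag{3}$$

Let $\sigma_{m,i}(z)\in\mathbb R^d_+$ be the posterior standard deviations given only the inputs retained in the first $i$ rounds of batch $m$. An input earns its bonus until the batch has halved one of its widths:

$$I_{m,i}(z)=\mathbf 1\{2\beta\sigma_{m,i-1,j}(z)\ge h_{m,j}(z)\text{ for all }j\}.$$

**Planning and data collection.** In round $i$, a planner that sees only the stopped model and its rewards returns a policy with

$$\widehat J_m(\pi_{m,i};\,r+\Lambda q_mI_{m,i})\ge\sup_\pi\widehat J_m(\pi;\,r+\Lambda q_mI_{m,i})-\eta.\tag{4}$$

Run $\pi_{m,i}$ for $T$ episodes, numbered $t=0,\dots,T-1$. From episode $t$, retain only the transition at stage $t$, and call its input $z_{m,i,t}$. Thus no retained label influences a retained input of the same batch.

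**Update.** After the last round $n=2^\ell$, fit a posterior mean $\tilde\mu_m$ to the transitions retained in this batch. Set

$$C_{m+1}=C_m\cap\prod_j[\tilde\mu_{m,j}-\beta\sigma_{m,n,j},\ \tilde\mu_{m,j}+\beta\sigma_{m,n,j}],\qquad h_{m+1,j}=\min\{h_{m,j},\beta\sigma_{m,n,j}\}.$$

If an intersection is empty, keep the old box.

## 5 THEORETICAL RESULTS

For $h\in\mathbb R_+^d$, let $\Omega_t(z,h)$ be the oscillation of $\overline V{}^\star_{t+1}$ over the box $f^\star(z)+\prod_j[-h_j,h_j]$. Define

$$\Psi_N=\sup_{\mathcal H}\sum_{n,t}\Big[\Omega_t(z_{n,t},4\beta u_{n,t})-\frac{\Delta_t(z_{n,t})}{32\Lambda}\Big]_+,\qquad E_N(u)=\sup_{\mathcal H}\#\{(n,t):\|u_{n,t}\|>u\}.$$

The first quantity counts uncertainty only through its effect on optimal value. The second is a burn-in. We need it only at the accuracy $\bar u=\bar h/(2\beta)$, which satisfies $1/\bar u=\widetilde O(\beta)$.

**Theorem 5.1 (Regret from local value oscillation).** *Let Assumptions 3.1 and 3.2 hold, fix $\delta\in(0,1)$, and let $\beta$ be calibrated at level $\delta/(2M)$. With probability at least $1-\delta$, the algorithm of Section 4 satisfies*

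$$R_N\le128\,TM\Lambda\Big[\Psi_N+TH\,E_N(\bar u)+2T^2H\log\frac{2M}{\delta}\Big].\tag{5}$$

The prefactor is $O(T^3d^2\log^2(2\theta)\log 2N)$. Appendix B proves the theorem. The main observation is that a Gaussian model with inverse-polylogarithmic accuracy already predicts nonnegative returns within a factor of two, up to $O(1/N)$. Further accuracy is needed only where the value responds to it.

Appendix C derives two consequences, which hold on the same event.

**Corollary 5.2 (Weighted information gains).** *We have $\Gamma_N^{\star\star}=O(\Gamma_N)$, $E_N(\bar u)=\widetilde O(\beta^2\Gamma_N)$, and*

$$R_N=\widetilde O\big(\beta\sqrt{N\Gamma_N^\star}+\beta^2\Gamma_N^{\star\star}+E_N(\bar u)+1\big).\tag{6}$$

*With the multiplier (2), this gives*

$$R_N=\widetilde O\big(\sqrt{L_NN\Gamma_N^\star}+L_N\Gamma_N+1\big)\qquad\text{for all bounded kernels},\tag{7}$$

$$R_N=\widetilde O\big(\sqrt{N\Gamma_N^\star}+\Gamma_N^{\star\star}+1\big)\qquad\text{for regular kernels}.\tag{8}$$

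Thus (6) recovers the rate (1) in all cases. For regular kernels and the standard multiplier in (1), bound (8) improves the first term by a factor $\sqrt{\Gamma_N}$ and the second by at least a factor $\Gamma_N$. It is sublinear whenever $\Gamma_N=O(N^\alpha)$ with $\alpha<1$, while (1) requires $\alpha<1/2$.

**Corollary 5.3 (Irrelevant coordinates and regions).** *Use regular kernels and the multiplier (2). Suppose each $V_t^\star$ depends only on the coordinates in a set $\mathcal I$. Suppose also that $\Delta_t\ge\Delta_{\min}>0$ outside a set $\mathcal R\subseteq\mathcal Z$ for all $t\le T-2$. Then, for fixed $\Delta_{\min}$,*

$$R_N=\widetilde O\Big(1+\sqrt{N\max_{j\in\mathcal I}\Gamma_N(k_j|_{\mathcal R})}\Big).$$

*The algorithm is not given $\mathcal I$, $\mathcal R$ or $\Delta_{\min}$.*

The final result, proved in Appendix D, shows that these information-gain bounds are sharp.

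**Theorem 5.4 (Lower bound).** *Let $A\ge2$, $L\ge1$ and $N\ge AL^2$ be integers, and let $x_0\in[0,1]$. There is a family of problems with a common kernel and reward, with $d=\sigma=R_{\max}=1$ and $T=B=\sigma_{\max}=2$, whose members satisfy*

$$L_N=\widetilde O(L),\qquad \Gamma_N=\widetilde O(AL),\qquad \Gamma_N^\star=\widetilde O\big((x_0^2+AL^2/N)AL\big).$$

*Every algorithm has $\mathbb ER_N\ge c_0(x_0L\sqrt{AN}+AL^2)$ on some member, where $c_0>0$ is absolute. This matches (7) up to logarithms.*

*If $L=1$, $x_0=0$ and $A=\lceil N^\alpha\rceil$ for fixed $\alpha\in(0,1)$, then with the multiplier (2),*

$$\beta\sqrt{N\Gamma_N^\star}+E_N(\bar u)=\widetilde O(N^{\alpha/2}),$$

*while the regret is at least $c_0N^\alpha$. Hence the curvature term in (6) cannot be dropped.*

Taking $x_0=1$ and $N\gg AL^2$ shows that the gradient term is also necessary, including its factor $\sqrt{L_N}$. The kernel here depends on $N$. The comparison is valid because the constants in (6) and (7) depend on the kernel only through $\sigma_{\max}$.

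Theorem H.1 of the VDO paper excludes a multiplier controlled by $\Gamma_N^\star$ for general kernels. Its kernel has infinite covering number, so it does not conflict with (8).

## 6 EXAMPLES

**Many channels.** The noisy TV of the VDO paper has $D$ channels, with $\Gamma_N^\star=\widetilde O(1)$ and $\Gamma_N=\widetilde O(D)$ for $N\ge D$ (its Proposition G.1). Its normalized features consist of two points and $D$ curves of bounded length. Therefore $L_N=O(\log(2DN))$, and (7) gives $\widetilde O(\sqrt N+D)$.

**A rough display.** That example places the outcome of watching TV exactly at a stationary point of the value. We now move it off that point and make the display nonparametric.

Let $s=(x,y)$, $T=2$ and $r=(1+\sin x)/2$, with $y_0$ Gaussian. For $0<|\vartheta|\le\pi/4$, set

$$f^\star(s,\pm1)=(\pm\vartheta,0),\qquad f^\star(s,\mathrm{TV})=(-\pi/4,\ g(\tanh y)).$$

Here $g$ has bounded norm for a regular kernel $\tilde k$ on $[-1,1]$ with gain of order $N^\alpha$, where $0<\alpha<1$. Both coordinates use one kernel. It equals $aa'$ between task inputs, $1+\tilde k(\tanh y,\tanh y')$ between TV inputs, and zero otherwise.

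The gradient weight at TV inputs is a positive constant, so $\Gamma_N^\star$ and $\Gamma_N$ both have order $N^\alpha$. The gap at TV inputs is at least $\frac12e^{-\sigma^2/2}\sin(\pi/4)$, and the kernel has rank one on task inputs. Corollary 5.3 therefore gives $\widetilde O(\sqrt N)$ for every $\alpha$.

| Bound, up to logarithms | Many channels | Rough display |
|---|---|---|
| Kakade et al. (2020) | $D\sqrt N$ | $N^{1/2+\alpha}$ |
| VDO paper, standard multiplier | $\sqrt{DN}+D^2$ | $N^{1/2+\alpha}+N^{2\alpha}$ |
| Value-agnostic benchmark $\sqrt{N\Gamma_N}$ | $\sqrt{DN}$ | $N^{(1+\alpha)/2}$ |
| This paper | $\sqrt N+D$ | $\sqrt N$ |

## 7 CONCLUSION

For regular kernels, irrelevant coordinates and clearly suboptimal regions cost only polylogarithmic regret. The remaining cost is controlled by the gradient and curvature of the optimal value.

These guarantees are for a new algorithm, and we do not claim them for VDO-MBRL itself. The algorithm knows $N$, plans over all Markov policies, and relies on Gaussian noise. Its constants and its dependence on $T$ and $d$ are not optimized. The lower bound is a minimax statement and does not show that $\Psi_N$ is optimal on every instance.

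## A TECHNICAL RESULTS

### A.1 Gaussian change of measure

**Lemma A.1 (Multiplicative comparison).** *Let $P$ and $Q$ be the laws of at most $T$ transitions with the same policy, initial law and noise $\mathcal N(0,\sigma^2I)$. Suppose their mean dynamics differ everywhere by at most $\bar h$ in norm. Every path functional with $|F|\le F_{\max}$ satisfies*

$$|\mathbb E_QF-\mathbb E_PF|\le c\,\mathbb E_P|F|+\frac{F_{\max}}{24N}.$$

*In particular, $\mathbb E_QF\le2\mathbb E_PF+\eta$ when $0\le F\le TH$.*

*Proof.* Put $x=\log(96N)$ and $a=\bar h\sqrt T/\sigma=c/(4\sqrt x)$. Under either law,

$$\log\frac{dQ}{dP}=\sum_t\langle v_t,\xi_t\rangle\pm\frac12\sum_t\|v_t\|^2.$$

Here the $\xi_t$ are that law's standard Gaussian innovations, and the $v_t$ are predictable with $\sum_t\|v_t\|^2\le a^2$. Iterated conditioning bounds the moment generating function of the first sum at $\lambda$ by $e^{\lambda^2a^2/2}$. Hence the event

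$$\Big|\log\frac{dQ}{dP}\Big|\le a\sqrt{2x}+\frac{a^2}2$$

fails with probability at most $2e^{-x}$ under each law. Its right side is at most $c/2$, so $|dQ/dP-1|\le c$ on the event. The complement contributes at most $4e^{-x}F_{\max}=F_{\max}/(24N)$. □

### A.2 Fixed-design confidence

The next lemma is a uniform version of the standard fixed-design bound (Vakili et al., 2021).

**Lemma A.2 (Calibration).** *The multiplier (2) is calibrated at level $\delta'$. Every design with at most $NT$ inputs also satisfies $\sigma_j(z)^2\ge k_j(z,z)/\theta$.*

*Proof.* Fix $j$ and write $\phi(z)=k_j(z,\cdot)$. Define $Xx=\sigma^{-1}\sum_ix_i\phi(z_i)$ and $\Sigma=I+XX^*$. Then $I\preceq\Sigma\preceq\theta I$, and for a standard Gaussian vector $\xi$,

$$\sigma_j(z)=\|\Sigma^{-1/2}\phi(z)\|,\qquad \mu_j-f_j^\star=-\Sigma^{-1}f_j^\star+\Sigma^{-1}X\xi.$$

This gives the variance bound. It also shows that the first error term is at most $B\sigma_j(z)$ in absolute value at $z$. The second is at most $Z\sigma_j(z)$, where

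$$Z=\sup_vZ_v,\qquad Z_v=\frac{|\langle v,\Sigma^{-1}X\xi\rangle|}{\|\Sigma^{-1/2}v\|},$$

and $v$ ranges over the normalized features.

We bound $\mathbb EZ$ in two ways. If $\lambda_i$ are the eigenvalues of $X^*X$, then

$$\mathbb EZ^2\le\mathbb E\|\Sigma^{-1/2}X\xi\|^2=\sum_i\frac{\lambda_i}{1+\lambda_i}\le2\Gamma_N(k_j).$$

Next let $v'$ be the net point nearest to $v$. Since $\|\Sigma^{-1/2}v\|\ge\theta^{-1/2}$ and $\|\Sigma^{-1/2}X\|\le1$, we have $\|\Sigma^{-1/2}v'\|\le2\|\Sigma^{-1/2}v\|$ and

$$Z_v\le2Z_{v'}+\|\xi\|/\sqrt{NT}.$$

Each $Z_{v'}$ is the absolute value of a centered Gaussian with variance at most one. Thus $\mathbb EZ\le2\sqrt{2\log(2\mathcal N_j)}+1$. Together the two bounds give $\mathbb EZ\le1+3\sqrt{L_N}$.

Finally, $Z$ is 1-Lipschitz in $\xi$, so $\mathbb P(Z>\mathbb EZ+\sqrt{2x})\le e^{-x}$ by Gaussian concentration (Boucheron et al., 2013, Theorem 5.6). Take $x=\log(d/\delta')$ and a union bound over $j$. □

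### A.3 Smoothing, variance sums and concentration

The following facts are essentially Lemmas A.1, A.10 and A.11 of the VDO paper. We include the short proofs. We use the inequality

$$x\le(\sigma^2+x_{\max})\log(1+x/\sigma^2),\qquad 0\le x\le x_{\max}.\tag{9}$$

**Lemma A.3.**

*(i) If $0\le V\le H$, then $\|\nabla\overline V\|\le H/\sigma$ and $\|\nabla^2\overline V\|_{\rm op}\le\sqrt2H/\sigma^2$.*

*(ii) For every history, coordinate $j$ and set $\mathcal R\subseteq\mathcal Z$,*

$$\sum_{(n,t):\,z_{n,t}\in\mathcal R}u_{n,t,j}^2\le2T(\sigma^2+\sigma_{\max})\Gamma_N(k_j|_{\mathcal R}).$$

*(iii) If $Y_1,\dots,Y_n\in[0,b]$ are adapted to $(\mathcal F_i)$, then with probability at least $1-\delta'$,*

$$\sum_i\mathbb E[Y_i\mid\mathcal F_{i-1}]\le2\sum_iY_i+2b\log(1/\delta').$$

*Proof.* (i) Differentiating the Gaussian density gives $\nabla\overline V(y)=\sigma^{-2}\mathbb E[\epsilon V(y+\epsilon)]$ and $\nabla^2\overline V(y)=\sigma^{-4}\mathbb E[(\epsilon\epsilon^\top-\sigma^2I)V(y+\epsilon)]$. Apply Cauchy–Schwarz along each unit vector.

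(ii) Fix $t$ and condition only on earlier stage-$t$ inputs in $\mathcal R$, which can only increase the variances. Apply (9). The logarithms sum to a log-determinant, which is at most $2\Gamma_N(k_j|_{\mathcal R})$. Now sum over $t$.

(iii) Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\{b^{-1}\sum_i(\frac12\mathbb E[Y_i\mid\mathcal F_{i-1}]-Y_i)\}$ is a supermartingale. Apply Markov's inequality. □

### A.4 Burn-in for regular kernels

**Lemma A.4.** *Let $v=u/\sqrt d$. Suppose that for each $j$, the space $\mathcal Z$ splits into $P_j$ cells whose $k_j$-features have diameter at most $v/2$. Then*

$$E_N(u)\le(T+2\sigma^2/v^2)\sum_jP_j.$$

*For regular kernels, $L_N=O(\log2N)$ and $E_N(u)\le C(1+1/u)^C$, with $C$ independent of $N$.*

*Proof.* If $\|u_{n,t}\|>u$, then $u_{n,t,j}>v$ for some $j$. Suppose earlier rows contain $n'\ge1$ inputs in the same cell. Under the GP prior, the average of their labels predicts the value at $z_{n,t}$ with mean squared error at most $v^2/4+\sigma^2/n'$. The posterior variance is no larger, so $n'<2\sigma^2/v^2$. A row has $T$ entries, so each cell is counted at most $T+2\sigma^2/v^2$ times.

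For a regular kernel with Hölder exponent $\gamma$, squared feature distances are $O(\|\varphi(z)-\varphi(z')\|^\gamma)$. A grid on the image of $\varphi$ gives $P_j=O((1+1/v)^{2p/\gamma})$. Normalizing the features is a Lipschitz map because the diagonal is bounded below. The same grid therefore shows that $\mathcal N_j$ is polynomial in $N$. □

## B REGRET ANALYSIS

We analyze all $M$ batches as if they were completed. They contain at least $N$ episodes, so this can only increase the regret. Each batch has at most $N$ rounds.

### B.1 The good event

Define

$$\psi_t(z,u)=\Big[\Omega_t(z,4\beta u)-\frac{\Delta_t(z)}{32\Lambda}\Big]_++TH\,\mathbf 1\{\|u\|>\bar u\},$$

$$p_{m,i}=\mathbb E_{\pi_{m,i},f^\star}\sum_t\psi_t(z_t,\sigma_{m,i-1}(z_t)),\qquad \Phi=2\Psi_N+2TH\,E_N(\bar u)+4T^2H\log\frac{2M}\delta.$$

The expectation is over a fresh trajectory, with the past held fixed.

**Lemma B.1.** *With probability at least $1-\delta$, every box $C_m(z)$ contains $f^\star(z)$, and $\sum_ip_{m,i}\le\Phi$ in every batch.*

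*Proof.* Condition on the data before batch $m$. Draw in advance all of the batch's initial states, random seeds and noise vectors. Call a noise vector *retained* if it belongs to stage $t$ of episode $t$ of some round.

The policy $\pi_{m,i}$ depends on the batch's data only through earlier retained inputs. The input $z_{m,i,t}$ is determined by that policy and by variables of its own episode that precede the retained noise. By induction on $i$, all retained inputs are functions of the non-retained variables.

Given the retained inputs, the retained noises are therefore independent $\mathcal N(0,\sigma^2I)$. Fixed-design calibration applies and fails with probability at most $\delta/(2M)$. The initial boxes contain $f^\star$ because $\beta\ge B$.

Next put $Y_i=\sum_t\psi_t(z_{m,i,t},\sigma_{m,i-1}(z_{m,i,t}))\in[0,2T^2H]$. Its conditional mean given all earlier rounds is $p_{m,i}$. The retained inputs form the first rows of a history, so $\sum_iY_i\le\Psi_N+TH\,E_N(\bar u)$. Apply Lemma A.3(iii) at level $\delta/(2M)$, and take a union bound over batches. □

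The rest of the argument is deterministic on this event.

### B.2 Uncertainty measured by the optimal value

Define $\omega_{m,t}$ by (3) with $V^\star$ in place of $W_m$. On a path $(z_0,\dots,z_{T-1})$, let $\tau_m$ be the first stage with a coarse input, or $T$ if there is none. Sums over stages never extend past $T-1$. Set

$$S_m=\sum_{t\le\tau_m}\omega_{m,t}(z_t),\qquad J_m(\pi;g)=\mathbb E_{\pi,f^\star}\sum_{t\le\tau_m}g_t(z_t),$$

$$U_m(\pi)=J_m(\pi;\omega_m),\qquad U_{m,i}(\pi)=J_m(\pi;\omega_mI_{m,i}).$$

Resolved inputs contribute at most $H$ each, so $0\le S_m\le TH$.

Consider the dynamics that equal $\mu_m$ on resolved inputs and $f^\star$ elsewhere. They are within $\bar h$ of $f^\star$, and their stopped sums have expectation $\widehat J_m$. For each $g\in\{\Delta,\ \omega_m,\ \omega_mI_{m,i}\}$, Lemma A.1 therefore gives

$$\widehat J_m(\pi;g)\le2J_m(\pi;g)+\eta,\qquad J_m(\pi;g)\le2\widehat J_m(\pi;g)+\eta.\tag{10}$$

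**Lemma B.2 (Halving).** *For each policy, $U_m(\pi)$ is nonincreasing in $m$. If a phase consists of batches $m,\dots,m+K-1$ with $n$ rounds each, then*

$$U_{m+K}(\pi)\le\sum_{m'=m}^{m+K-1}U_{m',n+1}(\pi).\tag{11}$$

*Proof.* Fix a path. Boxes and coarse sets shrink, so the terms of $S_{m+1}$ before stage $\tau_m$ are no larger than those of $S_m$. The remaining terms total at most $(T-\tau_m)H$, which is exactly what remains of $S_m$. Hence $S_{m+1}\le S_m$.

If $I_{m',n+1}(z_t)=0$, then $h_{m'+1,j}(z_t)<h_{m',j}(z_t)/2$ for some $j$. By Lemma A.2, each $h_{m',j}(z_t)$ stays between $\theta^{-1/2}h_{1,j}(z_t)$ and $h_{1,j}(z_t)$. Across all stages and coordinates of the path, there are thus at most $\frac{Td}2\log_2\theta<K$ halvings.

Some batch $m'$ of the phase therefore has $I_{m',n+1}=1$ along the entire path. For this batch,

$$S_{m+K}\le S_{m'}=\sum_{t\le\tau_{m'}}\omega_{m',t}(z_t)I_{m',n+1}(z_t).$$

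Add the nonnegative terms for the other batches and take expectations. □

### B.3 Accuracy of the stopped model

Write $G_\varepsilon=G+\varepsilon$. Call batch $m$ *$\varepsilon$-accurate* if

$$\varepsilon\ge48\Lambda\eta\qquad\text{and}\qquad U_m(\pi)\le G_\varepsilon(\pi)/16\ \text{ for every policy }\pi.\tag{12}$$

**Lemma B.3 (Returns and bonuses).** *In an $\varepsilon$-accurate batch, every policy satisfies*

$$\tfrac14G(\pi)-\tfrac14\varepsilon\le J^\star-\widehat J_m(\pi;r)\le\tfrac94G(\pi)+\tfrac14\varepsilon,\tag{13}$$

$$\tfrac\Lambda2U_{m,i}(\pi)-\tfrac18G_\varepsilon(\pi)\le\Lambda\widehat J_m(\pi;q_mI_{m,i})\le2\Lambda U_{m,i}(\pi)+\tfrac18G_\varepsilon(\pi).\tag{14}$$

*Proof.* We omit the index $m$ from $\omega,q,W,\mu,\tau$. Let $\widehat V_t^\pi[g]$ denote the value in the stopped model for rewards $g$.

**Returns.** Put

$$e_t(z)=\mathbf 1\{z\text{ resolved}\}\,\overline V{}^\star_{t+1}(\mu(z))-\overline V{}^\star_{t+1}(f^\star(z)).$$

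Then $|e_t|\le\omega_t$. For resolved inputs this holds because $\mu(z)$ and $f^\star(z)$ lie in $C_m(z)$, and for coarse inputs because $|e_t|\le H$. Subtracting the Bellman equations and iterating gives

$$\widehat V_t^\pi[r]-V_t^\star=\widehat V_t^\pi[e-\Delta].\tag{15}$$

By (10), (12) and $\eta\le\varepsilon/16$,

$$\widehat J_m(\pi;\omega)\le\tfrac3{16}G_\varepsilon(\pi).\tag{16}$$

The gaps after stage $\tau$ total at most $(T-\tau)H$. Hence $G(\pi)-U_m(\pi)\le J_m(\pi;\Delta)\le G(\pi)$, and (10) gives

$$\tfrac12G(\pi)-\tfrac1{16}G_\varepsilon(\pi)\le\widehat J_m(\pi;\Delta)\le2G(\pi)+\tfrac1{16}G_\varepsilon(\pi).$$

Average (15) at $t=0$ over $\rho_0$. With (16) and the last display, this proves (13).

**Values.** Let $\pi^\star$ be greedy for $V^\star$, and let $\hat\pi$ be greedy for $W$ in the stopped model. Apply (15) to both. Since $\Delta\ge0$, and $\Delta=0$ along $\pi^\star$,

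$$W_t-V_t^\star\le\widehat V_t^{\hat\pi}[\omega],\qquad V_t^\star-W_t\le V_t^\star-\widehat V_t^{\pi^\star}[r]\le\widehat V_t^{\pi^\star}[\omega].$$

Let $\pi'$ and $\pi''$ follow $\pi$ before stage $t$ and then follow $\pi^\star$ and $\hat\pi$, respectively. We have $G(\pi')\le G(\pi)$. Also $\widehat J_m(\pi'';r)\ge\widehat J_m(\pi;r)$, so (13) yields $G(\pi'')\le9G(\pi)+2\varepsilon$. Writing $\widehat{\mathbb E}$ for expectation in the stopped model, (16) gives

$$\widehat{\mathbb E}_\pi\big[\mathbf 1\{\tau\ge t\}\,|W_t-V_t^\star|(s_t)\big]\le\widehat J_m(\pi';\omega)+\widehat J_m(\pi'';\omega)\le\tfrac{30}{16}G_\varepsilon(\pi)\le2G_\varepsilon(\pi).\tag{17}$$

**Bonuses.** At coarse inputs, $q_t=\omega_t$. At a resolved input, let $F=W_{t+1}-V_{t+1}^\star$. Every point of $C_m(z)$ is within $\bar h$ of $\mu(z)$. Oscillation is a seminorm, so Lemma A.1 for a single transition gives

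$$|q_t(z)-\omega_t(z)|\le\operatorname{osc}_{C_m(z)}\overline F\le2c\,\mathbb E|F(\mu(z)+\epsilon)|+\frac{2H}{24N}.$$

Sum along the stopped trajectory and apply (17) at stage $t+1$:

$$\widehat J_m(\pi;|q-\omega|)\le4cT\,G_\varepsilon(\pi)+2\eta=\frac{G_\varepsilon(\pi)}{16\Lambda}+2\eta.$$

Combine this with (10) for $g=\omega I_{m,i}$. Since $3\Lambda\eta\le\varepsilon/16$, we obtain (14). □

### B.4 Progress within a batch

**Lemma B.4.** *In an $\varepsilon$-accurate batch with $n$ rounds, every policy $\pi$ satisfies*

$$\frac{n\Lambda}2U_{m,n+1}(\pi)+\frac1{16}\sum_{i=1}^nG(\pi_{m,i})\le n\big(3G(\pi)+\varepsilon\big)+2\Lambda\Phi.\tag{18}$$

*Proof.* Write $\pi_i=\pi_{m,i}$. Substituting (13) and (14) into (4) gives

$$\tfrac\Lambda2U_{m,i}(\pi)-\tfrac{19}8G(\pi)-\tfrac38\varepsilon\le2\Lambda U_{m,i}(\pi_i)-\tfrac18G(\pi_i)+\tfrac38\varepsilon+\eta.$$

Therefore

$$\frac\Lambda2U_{m,i}(\pi)+\frac{G(\pi_i)}{16}\le3G(\pi)+\varepsilon+2\Lambda\Big[U_{m,i}(\pi_i)-\frac{G(\pi_i)}{32\Lambda}\Big].\tag{19}$$

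We claim that the bracket is at most $p_{m,i}$. Let $u=\sigma_{m,i-1}(z)$, and suppose $I_{m,i}(z)=1$. Then $h_m(z)\le2\beta u$ coordinatewise.

- If $z$ is resolved, then $C_m(z)\subseteq f^\star(z)+\prod_j[-4\beta u_j,4\beta u_j]$, so $\omega_{m,t}(z)\le\Omega_t(z,4\beta u)$.
- If $z$ is coarse, then $\|u\|>\bar u$ and $\omega_{m,t}(z)\le TH$.

In both cases, and trivially when $I_{m,i}(z)=0$,

$$\omega_{m,t}(z)I_{m,i}(z)-\frac{\Delta_t(z)}{32\Lambda}\le\psi_t(z,u).$$

Removing the stopping can only increase $U_{m,i}(\pi_i)$. Summing along a true trajectory therefore proves the claim.

Finally, sum (19) over $i$, and use $I_{m,n+1}\le I_{m,i}$ and Lemma B.1. □

### B.5 Regret bound

*Proof of Theorem 5.1.* Put $\varepsilon_\ell=2\Lambda\Phi/2^\ell$. Since $\Phi\ge TH$ and $2^\ell\le N$, we have $\varepsilon_\ell\ge48\Lambda\eta$ in every phase. We show by induction that all batches of phase $\ell$ are $\varepsilon_\ell$-accurate. By monotonicity of $U_m$, it suffices to check the first batch of each phase.

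For $\ell=0$, we have $U_1\le TH\le\varepsilon_0/16$. Suppose the claim holds for phase $\ell$, which starts with batch $m$, and let $n=2^\ell$. Since $2\Lambda\Phi=n\varepsilon_\ell$, inequality (18) gives

$$U_{m',n+1}(\pi)\le\frac{6G(\pi)+4\varepsilon_\ell}{\Lambda}$$

for each batch $m'$ of the phase. By (11) and $\Lambda=128K$,

$$U_{m+K}(\pi)\le\frac{6G(\pi)+4\varepsilon_\ell}{128}\le\frac{G(\pi)+\varepsilon_{\ell+1}}{16}.$$

This completes the induction.

Now take $\pi=\pi^\star$ in (18). In every batch,

$$\sum_iG(\pi_{m,i})\le16(n\varepsilon_\ell+2\Lambda\Phi)=64\Lambda\Phi.$$

Each policy runs for $T$ episodes and there are $M$ batches. Thus $R_N\le64TM\Lambda\Phi$, which is (5). □

## C FROM OSCILLATION TO INFORMATION GAIN

*Proof of Corollary 5.2.* Terms of $\Psi_N$ with $\|u_{n,t}\|>\bar u$ contribute at most $H\,E_N(\bar u)$ in total. If $\|u\|\le\bar u$, then $\|4\beta u\|\le2\bar h\le\sigma$. Taylor's theorem, symmetry of the Hessian and $2|y_jy_l|\le y_j^2+y_l^2$ then give

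$$\Omega_t(z,4\beta u)\le8\beta\sum_jw_{t,j}(z)u_j+16\beta^2\sum_j\kappa_{t,j}(z)u_j^2.$$

By Lemma A.3(i), $w_{t,j}\le H/\sigma$ and $\kappa_{t,j}\le\sqrt{2d}\,H/\sigma^2$. Along any history, (9) therefore gives

$$\sum_{n,t,j}w_{t,j}(z_{n,t})^2u_{n,t,j}^2=O(\Gamma_N^\star),\qquad \sum_{n,t,j}\kappa_{t,j}(z_{n,t})u_{n,t,j}^2=O(\Gamma_N^{\star\star}).$$

Cauchy–Schwarz over the $NTd$ first-order terms yields

$$\Psi_N=O\big(\beta\sqrt{N\Gamma_N^\star}+\beta^2\Gamma_N^{\star\star}+E_N(\bar u)\big),$$

which proves (6).

Lemma A.3(ii) gives $\sum_{n,t}\|u_{n,t}\|^2=O(\Gamma_N)$. With $\log(1+x)\le x$, this implies $\Gamma_N^{\star\star}=O(\Gamma_N)$. It also implies $E_N(\bar u)=O(\Gamma_N/\bar u^2)=\widetilde O(\beta^2\Gamma_N)$. The multiplier (2) has $\beta^2=\widetilde O(L_N)$, so (7) follows.

For regular kernels, Lemma A.4 gives $\beta=\widetilde O(1)$ and then $E_N(\bar u)=\widetilde O(1)$. This proves (8). □

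*Proof of Corollary 5.3.* We have $\Omega_{T-1}=0$. For the other stages, Lemma A.3(i) gives

$$\Omega_t(z,4\beta u)\le\frac{8\beta H}{\sigma}\Big(\sum_{j\in\mathcal I}u_j^2\Big)^{1/2}.$$

By Cauchy–Schwarz and Lemma A.3(ii), inputs in $\mathcal R$ contribute $O\big(\beta\sqrt{N\max_{j\in\mathcal I}\Gamma_N(k_j|_{\mathcal R})}\big)$ to $\Psi_N$.

An input outside $\mathcal R$ contributes only if $\|u\|>u'=\sigma\Delta_{\min}/(256\Lambda\beta H)$. Such inputs contribute at most $H\,E_N(u')$ in total. By Lemma A.4, the quantities $\beta$, $E_N(u')$ and $E_N(\bar u)$ are all $\widetilde O(1)$. Substitute into (5). □

## D ARE THE REMAINING TERMS NECESSARY?

We use the cosine reward from Appendix H of the VDO paper, and apply the testing argument of Auer et al. (2002) to each coordinate of the action.

*Proof of Theorem 5.4.* **Construction.** Let $\lambda=L\sqrt{A/N}\le1$, $s_0=0$, $r(s,a)=(1-\cos s)/2$ and $\mathcal A=\{1,\dots,A\}^L$. For $b\in\mathcal A$, define

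$$k(z,z')=1+\frac{\lambda^2}L\sum_l\mathbf 1\{a_l=a_l'\},\qquad f_b(z)=x_0+\frac\lambda{4L}\sum_l\mathbf 1\{a_l=b_l\}.$$

The features are $1$ and $\lambda L^{-1/2}\mathbf 1\{a_l=i\}$ for all $l,i$. Hence $\|f_b\|_k^2\le x_0^2+1/16\le B^2$.

The smoothed value is $\overline V{}^\star_1(y)=(1-e^{-1/2}\cos y)/2$. It is convex and increasing on $[0,\pi/2]$, which contains the range of $f_b$. By convexity and $\sin y\ge2y/\pi$, a first action that disagrees with $b$ in a fraction $p$ of its coordinates has gap at least

$$p\,\big[\overline V{}^\star_1(x_0+\lambda/4)-\overline V{}^\star_1(x_0)\big]\ge\frac{p\,e^{-1/2}}{\pi}\Big(\frac{x_0\lambda}4+\frac{\lambda^2}{32}\Big).\tag{20}$$

**Testing.** Fix $l$ and the other coordinates of $b$. Let $P_i$ be the law of the interaction when $b_l=i$. Let $P_0$ be the law when the $l$th summand of $f_b$ is deleted. Let $n_i$ count the transitions, out of $2N$, whose action has $a_l=i$. The chain rule gives

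$$\frac1A\sum_i\mathrm{KL}(P_0\|P_i)=\frac1A\sum_i\mathbb E_0[n_i]\,\frac{\lambda^2}{32L^2}=\frac1{16}.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is less than $1/4$.

Let $F_i$ be the fraction of episodes whose first action has $a_l=i$. Since $\sum_iF_i=1$,

$$\frac1A\sum_i\mathbb E_iF_i\le\frac1A+\frac14\le\frac34.$$

For uniformly random $b$, the expected fraction of incorrect coordinates is thus at least $1/4$. By (20), some $b$ has

$$\mathbb ER_N\ge c_0N(x_0\lambda+\lambda^2)=c_0\big(x_0L\sqrt{AN}+AL^2\big).$$

**Information gains.** There are $A^L$ distinct features and $A\le N$, so $L_N=\widetilde O(L)$. The kernel has rank at most $AL+1$ and diagonal at most $2$, so $\Gamma_N\le\frac{AL+1}2\log(1+4N)$.

The gradient weights are at most $x_0+\lambda$. Lemma A.3(ii) then gives $\Gamma_N^\star=\widetilde O((x_0^2+\lambda^2)AL)$. With these values and $\delta=1/N$, bound (7) gives expected regret $\widetilde O(x_0L\sqrt{AN}+AL^2)$, matching the lower bound.

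**The curvature term.** Take $L=1$, $x_0=0$ and $A=\lceil N^\alpha\rceil$. Then $\beta$ and $1/\bar u$ are $\widetilde O(1)$. The gradient weight vanishes unless $a=b$, where it is at most $\lambda$. The kernel has rank one on that set, so Lemma A.3(ii) gives $\Gamma_N^\star=\widetilde O(A/N)$.

The whole feature set has diameter $\sqrt2\lambda$, which is at most $\bar u/2$ for large $N$. Lemma A.4 with a single cell gives $E_N(\bar u)=\widetilde O(1)$. Hence $\beta\sqrt{N\Gamma_N^\star}+E_N(\bar u)=\widetilde O(N^{\alpha/2})$, while every algorithm has expected regret at least $c_0N^\alpha$ on some member of the family. □
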